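# Robust Bellman Updates over Exponentially Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bellman updates in robust Markov decision processes whose actions, such as slates, price lists or spanning trees, are too numerous to list. For weighted $L_1$ ambiguity sets, $s,a$-rectangular updates reduce to linear optimization over the actions, whereas $s$-rectangular updates turn out to be counting problems. They are #P-hard to compute exactly, and approximating them can require exponentially many calls to an optimization oracle. Our main result is a fully polynomial randomized approximation scheme for these updates when the actions are the bases of a matroid. It works for every ambiguity budget and yields a near-optimal randomized policy that can be sampled efficiently. The key inequality states that, in any matroid on $n$ elements, the Chernoff bound on the number of bases above a weight threshold is tight up to a factor $n^2$.

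## 1. Introduction

In many Markov decision processes (MDPs), an action is a combination of elementary choices. A website selects $k$ of $n$ links, or a seller quotes a price to each customer segment. There are then exponentially many actions, even if there are few states. When rewards and transition probabilities are affine in the elementary choices, this causes no difficulty, because a Bellman update is a linear optimization problem (Fercoq et al., 2013).

Robust MDPs (RMDPs) protect against errors in such a model by letting nature choose the transition probabilities from an ambiguity set (Iyengar, 2005; Wiesemann et al., 2013). An $s,a$-rectangular set gives nature a separate budget for each action. An $s$-rectangular set gives it one budget $\kappa$ to divide among the $A$ actions of a state. Ho et al. (2018) showed that for $L_1$ budgets, both updates cost little more than a nominal update *that scans all actions*. We ask whether this remains true when the nominal update does not need to scan them.

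The question is prompted by their bisection method. It replaces the maximum over actions by the sum $\sum_a q_a^{-1}(u)$ of the budgets that nature needs to push each action down to the level $u$. On a list, a sum is as easy as a maximum. On a combinatorial set, it is the difference between counting and optimizing.

Our first contribution is to identify what must be counted. For $S$ states, the $s$-rectangular update is determined by the numbers of actions in $2S$ halfspaces and by their average margins. An optimal decision rule is a mixture of uniform distributions on these sets of actions. Counting cannot be avoided: the exact update is #P-hard with two states and $\kappa=1$, and approximation with an optimization oracle takes $\kappa^{\Theta(1)}$ calls in the worst case, up to factors polynomial in $n$. The $s,a$-rectangular update takes at most $2S+1$ calls.

Our main contribution is an algorithm for action sets formed by the bases of a matroid. These include product sets, slates with quotas, and spanning trees. Write $v^\pi_\kappa$ for the robust value of a policy $\pi$ and $v^\star_\kappa$ for the optimal value. With high probability, the algorithm returns a policy with
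$$v^\star_{(1+\epsilon)\kappa}-\tau\mathbf 1\;\le\; v^\pi_\kappa\;\le\; v^\star_\kappa .$$
Its runtime is polynomial in the input length, the effective horizon, $1/\epsilon$ and $\log(1/\tau)$. In particular, both $A$ and $\kappa$ may be exponentially large.

The fastest method we know for weighted $L_1$ updates takes $\mathcal O(AS\log S)$ time per state, up to logarithms in the precision (Ho et al., 2026). This is exponential in our setting. Recent strongly polynomial algorithms also take a list of actions as input (Asadi et al., 2026; Zhong & Ye, 2026). We build on the dual problem of Ho et al. (2026) and on the transport form of the weighted norm in Zhong & Ye (2026). Kumar et al. (2023) derive threshold policies when the nonnegativity of the probabilities does not bind, which corresponds to a single halfspace in our representation. A related link between entropy maximization and counting is due to Singh & Vishnoi (2014).

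The counting problem that we solve generalizes #Knapsack. Approximation schemes are known for the Boolean cube (Dyer, 2003; Morris & Sinclair, 2004) and for paths in acyclic graphs (Mihalák et al., 2016). Anari et al. (2019) count the bases of a matroid without a knapsack constraint. We combine their spectral gap theorem with classical exponential tilting (Siegmund, 1976) to allow such a constraint with arbitrary weights. We have not seen this extension stated before.

Section 2 defines the model, and Section 3 reduces the update to counting. Section 4 presents the algorithm, and Section 5 gives the lower bounds. All proofs are in Appendix A.

**Notation:** $\Delta^S$ is the probability simplex, $[x]_+=\max\{x,0\}$, and $\|x\|_{1,w}=\sum_i w_i|x_i|$. We identify sets with their indicator vectors.

## 2. Robust Bellman Updates with Implicit Actions

We consider an RMDP with $S$ states, discount factor $\gamma\in(0,1)$ and effective horizon $H=1/(1-\gamma)$. State $s$ has a nonempty action set $\mathscr A_s\subseteq\{0,1\}^n$, where $n\ge2$. The reward $r_{s,a}\in[0,1]$ and the nominal distribution $\bar p_{s,a}\in\Delta^S$ are affine functions of $a\in\mathscr A_s$. For weights $w_s>0$ and a budget $\kappa_s>0$, the ambiguity set is
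$$\mathscr P_s=\Big\{(p_a\in\Delta^S)_{a\in\mathscr A_s}:\ \sum_{a}\|p_a-\bar p_{s,a}\|_{1,w_s}\le\kappa_s\Big\}.$$
Nature's choice need not be affine in $a$. With unit weights, for example, it can rewrite the dynamics of any $\lfloor\kappa_s/2\rfloor$ actions. The ambiguity set therefore covers interactions between elementary choices that the nominal model misses.

The input consists of the coefficients of the affine maps, the weights, the budgets and $\gamma$, all rational and encoded in binary. An action set is given either by an *optimization oracle*, which returns some maximizer of a linear function over it, or by the independence oracle of a matroid whose bases it consists of.

Fix a state and drop its index. For a value function $v\in[0,H]^S$, let $z=\gamma v$ and
$$q_a(\xi)=\min_{p\in\Delta^S}\{r_a+p^{\mathsf T}z:\|p-\bar p_a\|_{1,w}\le\xi\}.$$
The $s,a$-rectangular update is $\max_a q_a(\kappa)$. In the $s$-rectangular model, the value of a distribution $d$ over actions and the Bellman update are
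$$T^d_\kappa v=\min_{\xi\ge0}\Big\{\sum_a d_aq_a(\xi_a):\sum_a\xi_a\le\kappa\Big\},\qquad T_\kappa v=\max_d T^d_\kappa v .$$
Applied in all states, these operators are monotone $\gamma$-contractions with fixed points $v^\pi_\kappa$ and $v^\star_\kappa$ (Wiesemann et al., 2013). Theorem 2 of Ho et al. (2018) states that
$$T_\kappa v=\min\Big\{u:\sum_a q_a^{-1}(u)\le\kappa\Big\},\qquad q_a^{-1}(u)=\min\{\xi\ge0:q_a(\xi)\le u\},\tag{1}$$
where the minimum of the empty set is $\infty$. Nature cannot push the update below
$$\underline u=\max_a r_a+z_{\min},\qquad z_{\min}=\min_i z_i .$$

## 3. A Common Homotopy for All Actions

In this section, we rewrite the sum in (1) in terms of halfspaces. The homotopy method of Ho et al. (2018) traces $q_a$ by moving mass from donors to receivers. Its slopes depend on $z$ and $w$, but not on $\bar p_a$. If we parametrize the path by its slope, all actions therefore follow the same schedule.

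For $\theta\ge0$, define
$$\psi_i(\theta)=\min\Big\{\theta z_i,\ w_i+\min_k(\theta z_k+w_k)\Big\},\qquad h_a(\theta)=\theta r_a+\bar p_a^{\mathsf T}\psi(\theta).$$
The two terms in $\psi_i$ correspond to leaving a unit of mass at $i$ and sending it to the best receiver. The next lemma is essentially contained in Ho et al. (2026, Section 3).

**Lemma 1.** *We have $h_a(\theta)=\min_{p\in\Delta^S}\{\theta(r_a+p^{\mathsf T}z)+\|p-\bar p_a\|_{1,w}\}$. The functions $\psi_i$ are concave and piecewise linear, vanish at $0$, and have at most $2S$ distinct breakpoints in total. The first slope of $\psi_i$ is $z_i$, and its last slope is $z_{\min}$.*

Let $\theta_1<\dots<\theta_J$ be these breakpoints, let $\theta_0=0$, and let $z^j$ be the vector of slopes of $\psi$ on $(\theta_{j-1},\theta_j)$. Set
$$c_j=\theta_j-\theta_{j-1},\qquad \ell_j(a)=r_a+\bar p_a^{\mathsf T}z^j,\qquad U_j(u)=\{a\in\mathscr A:\ell_j(a)\ge u\}.$$
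Each $\ell_j$ is affine in $a$, and $c_j$ does not depend on $a$. Let $N_j(u)=|U_j(u)|$. Let $m_j(u)$ be the average of the margin $\ell_j(a)-u$ over $U_j(u)$, or zero if that set is empty.

**Theorem 1.** *(i) If $u\ge r_a+z_{\min}$, then $q_a^{-1}(u)=\sum_j c_j[\ell_j(a)-u]_+$. Consequently,*
$$T_\kappa v=\min\{u\ge\underline u:G(u)\le\kappa\},\qquad G(u)=\sum_{j=1}^J c_jN_j(u)\,m_j(u).\tag{2}$$
*(ii) Suppose that $0\le\hat N_j\le N_j(u)$ and $\sum_jc_j\hat N_jm_j(u)\ge\kappa$. Let $d$ draw $j$ with probability proportional to $c_j\hat N_j$ and then draw an action uniformly from $U_j(u)$. Then $T^d_\kappa v\ge u$.*

If $T_\kappa v>\underline u$, part (ii) with $u=T_\kappa v$ and exact counts gives an optimal rule. Otherwise, an action of maximal reward is optimal. The freedom to underestimate the counts will let us charge estimation errors to the budget.

**Example 1.** *Take the data of Example 1 of Ho et al. (2018): $z=(4,3,2,1)$, $w=\mathbf 1$, $r_a=0$ and $\bar p_a=(0.2,0.3,0.4,0.1)$. The breakpoints are $2/3$, $1$ and $2$, and*
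$$q_a^{-1}(u)=\tfrac23[2.6-u]_++\tfrac13[2-u]_++[1.4-u]_+\qquad(u\ge1).$$
*Another action changes the numbers $2.6$, $2$ and $1.4$, but not the coefficients $2/3$, $1/3$ and $1$.*

### 3.1. Complexity with an Optimization Oracle

Optimization suffices for $s,a$-rectangular sets and for small budgets.

**Proposition 1.** *(i) The $s,a$-rectangular update can be computed exactly with $2S+1$ oracle calls. (ii) The $s$-rectangular update can be computed to within $\epsilon(\max_iz_i-z_{\min})$ with $\mathcal O(nK)$ calls, where $K=\lceil\kappa/(2\epsilon\min_iw_i)\rceil$.*

Part (ii) enumerates the $K$ best actions, so it is efficient only for small $\kappa$. Averaging over uniformly drawn actions has the opposite weakness, since the actions that contribute to (2) may form a fraction of order $\kappa/A$. For $\kappa=\sqrt A$, both approaches can take exponential time.

## 4. Bisection for Matroid Action Sets

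In this section, $\mathscr A$ is the set of bases of a matroid of rank $k$ on $n$ elements. By Theorem 1, we need to count and sample sets of the form
$$U=\{a\in\mathscr A:x^{\mathsf T}a\ge u\}.$$
For $\beta\ge0$, define
$$F(\beta)=\sum_{a\in\mathscr A}e^{\beta(x^{\mathsf T}a-u)},\qquad \mu_\beta(a)=\frac{e^{\beta(x^{\mathsf T}a-u)}}{F(\beta)} .$$
Suppose that we draw $a$ from $\mu_\beta$, reject it if $a\notin U$, and otherwise accept it with probability $e^{-\beta(x^{\mathsf T}a-u)}$. An accepted action is exactly uniform on $U$. The acceptance probability is $|U|/F(\beta)$, the ratio of the count to its Chernoff bound.

To draw from $\mu_\beta$, we use the *exchange walk*. It removes a uniformly random element from the current basis. It then picks a basis containing the remaining elements with probability proportional to $\mu_\beta$. We rely on the following result, which applies because the weighted basis polynomial of a matroid is strongly log-concave.

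**Fact 1** (Anari et al., 2019, Theorem 1.1). *For every matroid and all $x$ and $\beta$, the exchange walk is reversible with respect to $\mu_\beta$ and has spectral gap at least $1/k$. Started at $a_0$, it is within total variation distance $\delta$ of $\mu_\beta$ after $\lceil k\ln(1/(\delta\mu_\beta(a_0)))\rceil$ steps.*

The spectral gap also controls the acceptance probability. Choose $\beta$ so that $u$ is a median. The walk must then cross the threshold often. Every crossing involves a basis outside $U$, whose probability is at most $1/F(\beta)$, and a neighbor inside $U$. Hence $U$ must be large.

**Theorem 2.** *For every matroid on $n\ge2$ elements and all real $x$ and $u$ with $U\ne\emptyset$,*
$$\frac1{n^2}\inf_{\beta\ge0}F(\beta)\;\le\;|U|\;\le\;\inf_{\beta\ge0}F(\beta).$$
*If $x$ and $u$ are integral, then $F(\beta)\le n^2|U|$ for some $\beta\in[0,n]$. The factor $n^2$ is optimal up to a constant.*

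Every $\beta$ gives uniform samples, so we need not find the best one. Algorithm 1 draws $\beta$ from a short grid.

**Algorithm 1:** Sampling from $U$.

```
Input: matroid, integral x and u such that U is nonempty
X ← 1 + |u| + ‖x‖₁
Grid ← {0} ∪ { n(1 − 1/n)^i : 0 ≤ i ≤ ⌈n ln(nX)⌉ }
repeat
    Draw β uniformly from Grid
    Draw a from μ_β by the exchange walk, started at a maximizer of xᵀa
    if xᵀa ≥ u then return a with probability exp(−β(xᵀa − u))
end
```

**Corollary 1.** *For rational $x$ and $u$, one can sample a nonempty $U$ to within total variation distance $\delta$ of uniform in time polynomial in the input length and $\log(1/\delta)$. One can estimate $|U|$ and the average of $x^{\mathsf T}a-u$ over $U$ to relative error $\epsilon$, with probability $1-\delta$, in time polynomial in these quantities and $1/\epsilon$.*

Algorithm 2 runs bisection on (2) with these estimates. We call $\hat y$ an *underestimate* of $y$ if $y/(1+\epsilon/3)\le\hat y\le y$. Rescaling the estimates of Corollary 1 produces underestimates.

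**Algorithm 2:** Bisection for the $s$-rectangular update.

```
Input: v, κ, tolerances ε, τ ∈ (0,1)
Compute c_j and ℓ_j for j = 1, …, J
u_min ← max_a r_a + z_min;   d ← an action of maximal reward
u_max ← max_a (r_a + p̄_aᵀz)              // both maxima are found greedily
while u_max − u_min > τ do
    u ← (u_min + u_max)/2
    Compute underestimates N̂_j of N_j(u) and m̂_j of m_j(u) for all j
    if Σ_j c_j N̂_j m̂_j ≥ κ then
        u_min ← u;   d ← the rule of Theorem 1(ii)
    else
        u_max ← u
    end
end
return û = u_min and d
```

### 4.1. Computational Complexity

**Theorem 3.** *With probability at least $1-\delta$, the output of Algorithm 2 satisfies*
$$T_{(1+\epsilon)\kappa}v-\tau\;\le\;\hat u\;\le\;T^d_\kappa v\;\le\;T_\kappa v .$$
*The runtime is polynomial in the input length, $1/\epsilon$, $\log(1/\tau)$ and $\log(1/\delta)$.*

The sampling error acts as a relative change of the budget. It therefore does not accumulate during value iteration.

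**Theorem 4.** *Suppose that each $\mathscr A_s$ is the set of bases of a matroid. In time polynomial in the input length, $H$, $1/\epsilon$, $\log(1/\tau)$ and $\log(1/\delta)$, one can compute a vector $\hat v$ and a stationary policy $\pi$ such that, with probability at least $1-\delta$,*
$$v^\star_\kappa-(\epsilon H^2+\tau)\mathbf 1\;\le\;v^\star_{(1+\epsilon)\kappa}-\tau\mathbf 1\;\le\;\hat v\;\le\;v^\pi_\kappa\;\le\;v^\star_\kappa .$$
*In each state, $\pi$ is a single action or an explicit mixture of at most $2S$ distributions that Algorithm 1 can sample.*

## 5. Lower Bounds

We now show that Theorem 3 cannot be made exact and does not extend to all action sets that are easy to optimize over. Both results use two states, $v=(0,1)$, zero rewards and unit weights. If action $a$ nominally reaches the state of value $1$ with probability $\alpha_a$, then (2) becomes
$$T_\kappa v=\gamma\min\Big\{y\ge0:\ 2\sum_a[\alpha_a-y]_+\le\kappa\Big\}.\tag{3}$$

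**Theorem 5.** *For $\mathscr A=\{0,1\}^n$ and $\kappa=1$, comparing $T_\kappa v$ with a given rational number is #P-hard under Turing reductions. The dependence on $1/\epsilon$ in Theorem 3 cannot be made polylogarithmic unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$.*

**Theorem 6.** *Consider a randomized algorithm that accesses $\mathscr A\subseteq\{0,1\}^{n+1}$ only through an optimization oracle. If it computes $T_\kappa v$ to within $\gamma/5$ with probability at least $2/3$, then it makes $2^{\Omega(n)}$ calls in the worst case. This holds even if $\kappa\le2^n$ and it is known that $|\mathscr A|=2^n$.*

Theorem 6 needs no complexity assumption. It shows that some power of $\kappa$ is necessary in Proposition 1(ii). The proof hides a large subcube of good actions behind a much smaller set that almost always contains an equally good maximizer.

## 6. Conclusion

When actions are listed, $s,a$-rectangular and $s$-rectangular $L_1$ updates have nearly the same cost. When actions are implicit, the first is an optimization problem and the second is a counting problem, and their costs can differ exponentially. For matroids, approximate counting restores polynomial time at every budget.

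Our algorithm requires affine nominal models and weights that are shared by the actions of a state. We have not optimized its polynomial runtime or tested it numerically. We leave open the case in which the actions are perfect matchings of a bipartite graph, where the exchange walk is unavailable.

## A. Technical Results

### A.1. Proof of Lemma 1

Consider a transport plan from $\bar p_a$ to $p$ that pays $w_i+w_k$ per unit moved from $i$ to $k\ne i$. Its cost is $\sum_iw_i(\mathrm{out}_i+\mathrm{in}_i)\ge\|p-\bar p_a\|_{1,w}$. Equality holds when no state both sends and receives, and such a plan exists for every $p$. We may thus minimize over plans instead of distributions. Each unit of mass at $i$ then chooses its destination independently and contributes $\psi_i(\theta)$. Including $k=i$ in the inner minimum of $\psi_i$ does not change its value.

The function $e(\theta)=\min_k(\theta z_k+w_k)$ is concave and has at most $S-1$ breakpoints. The function $\theta z_i-w_i-e(\theta)$ is convex and negative at $0$, so it has at most one positive zero. Each $i$ therefore adds at most one breakpoint. The remaining claims follow from the definition of $\psi_i$. □

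### A.2. Proof of Theorem 1

(i) If $u<r_a+z_{\min}$, then $q_a^{-1}(u)=\infty$. Otherwise, linear programming duality and Lemma 1 give
$$q_a^{-1}(u)=\max_{\theta\ge0}\{h_a(\theta)-\theta u\}.\tag{4}$$
The objective is concave and vanishes at $0$. Its slope is $\ell_j(a)-u$ on an interval of length $c_j$, and its last slope is $r_a+z_{\min}-u\le0$. Its maximum is the integral of the positive part of its slope, which is $\sum_jc_j[\ell_j(a)-u]_+$. Summing over $a$ and applying (1) gives (2).

(ii) Let $c'_j=c_j\hat N_j/N_j(u)\le c_j$, with $c_j'=0$ if $N_j(u)=0$. Then $d_a$ is proportional to
$$t_a=\sum_{j:\,a\in U_j(u)}c'_j .$$
The slope of $h_a$ is nonincreasing, so its integral over $[0,t_a]$ is at least its integral over any other set of measure $t_a$. Choose a subinterval of length $c'_j$ in $(\theta_{j-1},\theta_j)$ for each $j$ with $a\in U_j(u)$. Together with Lemma 1, this shows that for every $\xi_a\ge0$,
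$$t_aq_a(\xi_a)+\xi_a\;\ge\;h_a(t_a)\;\ge\sum_{j:\,a\in U_j(u)}c'_j\ell_j(a).$$
Subtract $t_au$ and sum over $a$. Whenever $\sum_a\xi_a\le\kappa$, we obtain
$$\sum_at_a\big(q_a(\xi_a)-u\big)\;\ge\;\sum_jc_j\hat N_jm_j(u)-\kappa\;\ge\;0 .$$
Since $\kappa>0$, we have $\sum_at_a>0$. Dividing by this sum gives $T^d_\kappa v\ge u$. □

### A.3. Proof of Proposition 1

(i) By (4), $q_a(\kappa)\le u$ holds if and only if $u\ge r_a+z_{\min}$ and $h_a(\theta_j)-\theta_ju\le\kappa$ for all $j\ge1$. Hence
$$\max_aq_a(\kappa)=\max\Big\{\underline u,\ \max_{1\le j\le J}\max_a\frac{h_a(\theta_j)-\kappa}{\theta_j}\Big\}.$$
Each $h_a(\theta_j)$ is affine in $a$, so $J+1$ calls suffice.

(ii) Let $D=\max_iz_i-z_{\min}$. If $D=0$, the update equals $\underline u$, so assume $D>0$. The procedure of Lawler (1972) lists the $K$ actions of highest nominal value with $\mathcal O(nK)$ calls, where coordinates are fixed by large objective coefficients. If this exhausts $\mathscr A$, we solve (2) exactly.

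Otherwise, add an action of maximal reward to the list, and let $u'$ be the update restricted to the list. Then $\underline u\le u'\le T_\kappa v$. Let $y$ be the $K$-th highest nominal value. Lowering the value of an action by $t$ costs at least $2t\min_iw_i/D$. Thus $2K(y-u')\min_iw_i/D\le\kappa$, which gives $y\le u'+\epsilon D$. At the level $u'+\epsilon D$, the unlisted actions cost nature nothing and the listed ones cost at most $\kappa$. By (1), $T_\kappa v\le u'+\epsilon D$. □

### A.4. Proof of Theorem 2

Every $a\in U$ contributes at least $1$ to $F(\beta)$, which proves the upper bound. If $\mu_0(U)\ge1/2$, then $F(0)\le2|U|\le n^2|U|$.

Suppose that $\mu_0(U)<1/2$. As $\beta\to\infty$, we have $\mu_\beta(U)\to1$, so $\mu_\beta(U)=1/2$ for some $\beta$. For integral data, the bases outside $U$ contribute at most $2^ne^{-n}<1$ to $F(n)$. Then $\mu_n(U)>1/2$, and we may take $\beta\le n$.

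Let $P$ be the transition matrix of the exchange walk for this $\beta$. Applying the spectral gap bound of Fact 1 to the indicator of $U$ gives
$$\frac1{4k}=\frac{\mu_\beta(U)(1-\mu_\beta(U))}{k}\le\sum_{a\in U}\sum_{b\notin U}\mu_\beta(b)P(b,a).$$
For $b\notin U$, we have $\mu_\beta(b)\le1/F(\beta)$. Also $P(b,a)\le1/k$, because the walk must remove one particular element. For each $a$, at most $k(n-k)$ bases $b\neq a$ have $P(b,a)>0$. The right-hand side is therefore at most $|U|(n-k)/F(\beta)$, and
$$F(\beta)\le4k(n-k)|U|\le n^2|U| .$$

For optimality, take all subsets of size $k=\lfloor n/2\rfloor$. Let $x$ be the indicator of one of them, and let $u=k-1+\eta$ with $0<\eta<1$. Then $|U|=1$ and $F(\beta)\ge e^{\beta(1-\eta)}+Re^{-\beta\eta}$, where $R=k(n-k)$. If the first term is below $R$, the second is at least $R^{1-\eta/(1-\eta)}$. This lower bound on $\inf_\beta F(\beta)$ tends to $R=\lfloor n^2/4\rfloor$ as $\eta\to0$. □

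### A.5. Proof of Corollary 1

Scale $x$ and $u$ to integers. The greedy algorithm finds a maximizer $a^\star$ of $x^{\mathsf T}a$ and so decides whether $U$ is empty. Assume that it is not.

*Sampling.* Let $\beta\in[0,n]$ satisfy $F(\beta)\le n^2|U|$. If $\beta<1/X$, then $F(0)\le eF(\beta)$. Otherwise, the grid contains $t\beta$ for some $t\in[1-1/n,1]$, because its smallest positive point is at most $1/X$. Concavity of $y\mapsto y^t$, together with $|\mathscr A|\le2^n$ and $F(\beta)\ge1$, gives
$$F(t\beta)\le|\mathscr A|^{1-t}F(\beta)^t\le2F(\beta).$$
With exact draws from $\mu_\beta$, each round of Algorithm 1 thus accepts with probability at least $1/(3n^2|\mathrm{Grid}|)$, and an accepted action is uniform on $U$.

Stop after $\lceil3n^2|\mathrm{Grid}|\ln(2/\delta)\rceil$ rounds, and return $a^\star$ if none accepts. Since $\mu_\beta(a^\star)\ge2^{-n}$, Fact 1 achieves error $\delta'$ per draw with $\mathcal O(n(n+\log(1/\delta')))$ steps. All probabilities can be evaluated to exponentially small additive error in polynomial time, after subtracting the largest exponent in each step of the walk. Choosing these errors to sum to at most $\delta/2$ proves the first claim.

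*Counting.* We use the reduction of Jerrum et al. (1986). Fixing a coordinate amounts to deleting or contracting an element, so it produces another set of the same form as $U$. Fix the coordinates one at a time, each to its more frequent value in a sample. With high probability, each chosen value has conditional probability at least $1/3$. Estimate these $n$ probabilities to relative error $\mathcal O(\epsilon/n)$ with fresh samples. The product of the true probabilities is $1/|U|$.

*Average margin.* Let $D=x^{\mathsf T}a^\star-u$. All margins on $U$ lie in $[0,D]$, so we may assume $D>0$. We show that their average is at least $D/n^3$.

For each basis $a$, there is a bijection $\sigma:a\setminus a^\star\to a^\star\setminus a$ such that replacing any one element $e$ by $\sigma(e)$ gives a basis (Brualdi, 1969). The gains of these exchanges sum to $x^{\mathsf T}(a^\star-a)$. If $a\in U$ has margin $y$, then $a$ or one of its neighbors therefore has margin at least $y+(D-y)/n\ge D/n$. Each basis is obtained in this way from at most $1+k(n-k)\le n^2$ bases. At least $|U|/n^2$ elements of $U$ thus have margin at least $D/n$, as claimed.

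By the multiplicative Chernoff bound, $\mathcal O(n^3\epsilon^{-2}\log(2/\delta))$ samples estimate the average to relative error $\epsilon$. □

### A.6. Proof of Theorem 3

Each breakpoint $\theta_j$ is the intersection of two lines given by the input. Hence $c_j$ and the coefficients of $\ell_j$ are computable in polynomial time. The initial interval has length at most $H$, so there are $\mathcal O(\log(2H/\tau))$ iterations. Corollary 1 and a union bound give the runtime and ensure that, with probability $1-\delta$, all estimates are underestimates.

On this event, the algorithm maintains
$$u_{\min}\le T^d_\kappa v\qquad\text{and}\qquad T_{(1+\epsilon)\kappa}v\le u_{\max}.$$
Both inequalities hold initially. If the test succeeds, then $\sum_jc_j\hat N_jm_j(u)\ge\kappa$, and Theorem 1(ii) preserves the first. If it fails, then $G(u)\le(1+\epsilon/3)^2\kappa\le(1+\epsilon)\kappa$, and (2) preserves the second. The claim follows because $u_{\max}-u_{\min}\le\tau$ at termination. □

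### A.7. Proof of Theorem 4

We use monotone value iteration, as in Sidford et al. (2018). Start with $v^0=0$ and any deterministic policy $\pi^0$, and let $\tau'=\tau/(4H)$. In iteration $t$, run Algorithm 2 on $v^t$ in every state with tolerance $\tau'$. Round its output down to a multiple of $\tau'$, which keeps the bit lengths bounded. If the result exceeds $v^t_s$, adopt it together with its decision rule. Otherwise, keep the old value and rule. By a union bound, we may assume that all calls succeed.

We claim that $v^t\le T^{\pi^t}_\kappa v^t$ for all $t$. This holds for $t=0$ because rewards are nonnegative. Theorem 3 in the updated states, and induction in the others, give
$$v^{t+1}\le T^{\pi^{t+1}}_\kappa v^t\le T^{\pi^{t+1}}_\kappa v^{t+1}.$$
Iterating the monotone contraction $T_\kappa^{\pi^t}$ now yields $v^t\le v^{\pi^t}_\kappa\le v^\star_\kappa$.

Theorem 3 also gives $v^{t+1}\ge T_{(1+\epsilon)\kappa}v^t-2\tau'\mathbf 1$. By induction,
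$$v^t\ge v^\star_{(1+\epsilon)\kappa}-(\gamma^tH+2H\tau')\mathbf 1 .$$
The error is at most $\tau$ for $t=\lceil H\ln(2H/\tau)\rceil$.

Finally, each $q_a$ is convex. Hence $T^d_\kappa v$ is convex in $\kappa$, and so is its maximum over $d$. For $v\in[0,H]^S$, this implies
$$T_\kappa v-T_{(1+\epsilon)\kappa}v\le\epsilon\,(T_0v-T_\kappa v)\le\epsilon H.\tag{5}$$
The two fixed points therefore differ by at most $\epsilon H^2$. □

### A.8. Proof of Theorem 5

Given a positive integer vector $x$ and an integer $t\ge1$, counting the $a\in\{0,1\}^n$ with $x^{\mathsf T}a\ge t$ is the #P-complete problem #Knapsack, after complementing the coordinates. The count equals $\Phi(t-1)-\Phi(t)$, where
$$\Phi(t)=\sum_a[x^{\mathsf T}a-t]_+ .$$
It thus suffices to compute $\Phi(t)$ for integers $t\ge0$. Appending a coordinate of weight zero doubles $\Phi$. After polynomially many such steps, we may assume that $\Phi(t)=0$ or $\Phi(t)>\|x\|_1$.

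For an integer $M\ge\|x\|_1$, set $\alpha_a=x^{\mathsf T}a/(2M)$. By (3),
$$T_1v\le\frac{\gamma t}{2M}\quad\Longleftrightarrow\quad\Phi(t)\le M .$$
Binary search over $M\le2^n\|x\|_1$ determines $\Phi(t)$.

For the second claim, take $\gamma=1/2$. The cube is the set of bases of a partition matroid with two elements per coordinate. The minimizer in (3) is a rational number whose denominator is at most $2^{n+1}M$. By (5), Theorem 3 decides the comparison above once $\epsilon$ and $\tau$ are exponentially small in the input length. □

### A.9. Proof of Theorem 6

For $B\subseteq\{0,1\}^n$, let
$$\mathscr A(B)=\{(a,1):a\in B\}\cup\{(a,0):a\in\{0,1\}^n\setminus B\},$$
and let the success probability $\alpha$ be the last coordinate. There are $2^n$ actions. By (3), the update is $\gamma[1-\kappa/(2|B|)]_+$. We assume throughout that $n$ is large.

*The small set.* For $E\subseteq\{0,1\}^n$, let $E^+$ be the set of points within Hamming distance $n/100$ of $E$. There are at most $2^{(n+1)^2}$ threshold sets $E=\{a:x^{\mathsf T}a>t\}$ (Cover, 1965). Draw $\lceil4(n+1)^2(5/4)^n\rceil$ independent uniform points. They miss a fixed set of density at least $\frac14(4/5)^n$ with probability at most $e^{-(n+1)^2}$. Hence there is a set $C$ of at most this many points such that every threshold set $E$ satisfies
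$$E^+\cap C=\emptyset\quad\Longrightarrow\quad|E^+|<\tfrac14(8/5)^n.\tag{6}$$
Let $B_0=C^+$ and $\kappa=2|B_0|$. A Hamming ball of radius $n/100$ has at most $2^{0.081n}$ points, and $\log_2(5/4)<0.322$. Thus $|B_0|\le2^{0.41n}$.

*The hidden subcube.* Form a random subcube $Q$ by treating the coordinates independently. Each is free with probability $1/2$ and is otherwise fixed to a uniform bit. Let $B_1=B_0\cup Q$. With probability $1-o(1)$, we have $|Q|\ge2^{0.45n}\ge2|B_0|$. The update is then at least $\gamma/2$ for $B_1$, whereas it is $0$ for $B_0$.

*One query.* Fix an objective $(x,x_{n+1})$ and a maximizer $a^x$ of $x^{\mathsf T}a$ over the cube. The point $a^Q\in Q$ that agrees with $a^x$ on the free coordinates maximizes $x^{\mathsf T}a$ over $Q$. Its law $\nu$ is a product measure, under which each coordinate agrees with $a^x$ with probability $3/4$. In particular, $\sum_a\nu(a)^2=(5/8)^n$.

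Let $E=\{a:x^{\mathsf T}a>\max_{b\in B_0}x^{\mathsf T}b\}$. This set is disjoint from $B_0$, so $E^+$ is disjoint from $C$. By (6) and the Cauchy–Schwarz inequality,
$$\nu(E^+)^2\le|E^+|(5/8)^n<1/4 .$$
If $E$ is nonempty, let $\bar f$ be the mean under $\nu$ of the Hamming distance to $E$. The bounded differences inequality (McDiarmid, 1989) gives
$$\nu(E)\le e^{-2\bar f^2/n},\qquad 1-\nu(E^+)\le e^{-2[n/100-\bar f]_+^2/n}.$$
The product of these bounds is at most $e^{-n/10^4}$. Therefore $\nu(E)\le2e^{-n/10^4}$, which also holds if $E$ is empty.

Fix a deterministic oracle for $\mathscr A(B_0)$. Its answer to this query remains a maximizer over $\mathscr A(B_1)$ unless $a^Q\in E$, or the answer is $(a,0)$ with $a\in Q$. The latter event has probability at most $(3/4)^n$. Let the oracle for $\mathscr A(B_1)$ give the same answer whenever it is valid. The two oracles then disagree on any fixed query with probability at most $3e^{-n/10^4}$.

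*The whole run.* Suppose that the algorithm makes at most $M$ calls. Once its random bits are fixed, its queries on $\mathscr A(B_0)$ do not depend on $Q$. Its two runs therefore coincide with probability at least $1-3Me^{-n/10^4}$. No output is within $\gamma/5$ of both $0$ and a number at least $\gamma/2$. Since the algorithm succeeds on $\mathscr A(B_0)$ with probability at least $2/3$, it fails on $\mathscr A(B_1)$ with probability at least
$$2/3-3Me^{-n/10^4}-o(1).$$
This must be at most $1/3$, so $M=2^{\Omega(n)}$. □
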